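# The optimal cost of high-fidelity training sets from seed-matched Lipschitz simulators with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel neural simulation-based inference estimates the loss of a fixed network with variance $1/N$ from about $N\delta^2$ high-fidelity runs, where $\delta$ is the gap between two seed-matched simulators. We ask whether so few runs can instead produce an ordinary training set of $N$ independent high-fidelity pairs. We answer this for bounded simulators that are observed with Gaussian noise, are Lipschitz in a $p$-dimensional parameter, and are $\delta$-close in bounded Lipschitz norm for every seed.

For a uniform prior and fixed dimensions, the minimax expected number of high-fidelity runs for an *exact* training set has order $N\delta^2$ plus $\delta\sqrt N$, $\delta\sqrt{N\log N}$ or $\delta N^{1-1/p}$, according as $p=1$, $p=2$ or $p\ge3$. If a small fixed total variation error is allowed and $N\delta^2\ge1$, it has order
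$$N\delta^2+\min\{\delta N^{1-1/p},(N\delta^2)^{p/4}\}.$$
The multilevel rate is therefore attainable throughout this range if and only if $p\le4$. The lower bounds cover all adaptive algorithms.

## 1 Introduction

Neural simulation-based inference (SBI) fits likelihoods, posteriors or likelihood ratios to simulated pairs of parameters and data (Cranmer et al., 2020). For an expensive simulator, most of the cost lies in producing these pairs. Cheaper approximations are often available, and can often be run on the same random seed.

Hikida, Bharti, Jeffrey and Briol (2025) exploit this by estimating the training loss with multilevel Monte Carlo (MLMC). For simulators at Sobolev distance $\delta$, their variance bound says that one seed-matched pair is worth about $\delta^{-2}$ high-fidelity runs. The bound concerns one network at a time, and its constant depends on that network. The loss also has negative terms, and the authors report that training can diverge unless the gradients are adjusted.

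A much stronger guarantee would be to turn $N\delta^2$ high-fidelity runs into a dataset *distributed as* $N$ independent high-fidelity pairs. Every architecture, loss, optimiser and validation procedure would then behave as if all $N$ runs had been paid for.

In this paper, we determine when this is possible. We assume Gaussian observation noise, together with bounds on the simulators and their differences in bounded Lipschitz norm that hold for every seed. Theorem 1 constructs an exact sampler whose leading cost, for any fixed hierarchy, is the MLMC cost. For two levels and a uniform prior, Theorems 2 and 3 prove matching lower bounds. They show that exact sampling pays an additional optimal transport cost, and that approximate sampling has critical parameter dimension four.

We then find the optimal cost exponent of approximate sampling for geometric hierarchies. Finally, we show that the noise cannot be dropped, and that the averaged Sobolev assumption of Hikida et al. does not by itself permit any saving in exact sampling.

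## 2 Background

We describe the sampling problem in Section 2.1 and recall the multilevel benchmark in Section 2.2.

### 2.1 Simulation-based inference

Let $\pi$ be a known prior on $\Theta=[0,1)^p$, which carries the supremum metric. Let $\mathbb U$ be a known atomless seed distribution on a Euclidean space. We have generators $G^l_\theta(u)\in\mathbb R^d$ for $l=0,\dots,L$, with costs $0\le C_0\le C_1\le\dots\le C_L$ and $C_1>0$. Data at level $l$ are given by
$$x=G^l_\theta(u)+\xi,\qquad u\sim\mathbb U,\quad \xi\sim\mathcal N(0,I_d)\ \text{ independently}.\tag{1}$$
Write $f^l(x\mid\theta)$ for the likelihood, and $P^l$ for the law of $(\theta,x)$ when $\theta\sim\pi$.

**Samplers.** A *call* chooses $(l,\theta,u)$ and receives $G^l_\theta(u)$ at cost $C_l$. A sampler is a randomised algorithm that makes adaptive calls, stops almost surely, and returns $N$ pairs. Only calls are charged. It is an *$\varepsilon$-sampler* for a class of generators if, for every member of the class, the joint law of its output is within total variation distance $\varepsilon$ of $(P^L)^{\otimes N}$. It is *exact* if $\varepsilon=0$.

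**Related work.** Other multi-fidelity neural methods use transfer learning (Krouglova et al., 2026) or correct a low-fidelity posterior (Kim et al., 2026). Closest in aim are Vu et al. (2026), who learn the residual between coupled simulators and use it to synthesise training data. They bound the posterior error in terms of the error of the residual model, without giving a simulation complexity.

Our criterion of success comes from *sample amplification* (Axelrod et al., 2020, 2024). There the input is an i.i.d. sample and no cheap simulator is available. For a $k$-dimensional Gaussian mean, for example, $n$ points can only be enlarged to $n+\Theta(n/\sqrt k)$.

Our sampler combines composition and rejection (Devroye, 1986) with a Bernoulli factory (Keane and O'Brien, 1994). Its acceptance test is the Poisson construction used by Beskos et al. (2006) and Chen et al. (2026). That one strong observation of a fixed bit can simulate quadratically many weak ones is used by Ben-David and Blais (2020). Costs of the form $t+t^2$ also occur in exact minibatch Metropolis–Hastings (Zhang et al., 2020). We borrow the dyadic decomposition of the parameter space from Heinrich (2001), and a Fourier argument from Bobkov and Ledoux (2021). We know of no earlier matching bounds for multi-fidelity generation of training sets.

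### 2.2 Multilevel Monte Carlo

MLMC (Heinrich, 2001; Giles, 2008) writes an expectation at level $L$ as one at level $0$ plus a sum of differences. It estimates the $l$th difference from $n_l$ seed-matched pairs.

Theorem 1 of Hikida et al. bounds the variance of this term in the loss by $K_l(\phi)\delta_l^2/n_l$. Here $\phi$ denotes the network weights, and $\delta_l$ bounds $G^l-G^{l-1}$ in $W^{1,4}(\pi\times\mathbb U)$. Optimising the $n_l$, as in their Theorem 2, gives variance $1/N$ at a cost of order
$$N(C_0+\Gamma^2),\qquad \Gamma:=\sum_{l=1}^L\delta_l\sqrt{C_l},\tag{2}$$
with constants depending on $\phi$. This is our benchmark.

## 3 Methodology

Write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. For a function $g$ on $\Theta$ and a generator $G$, let
$$\|g\|_{\rm BL}=\max\{\sup|g|,\operatorname{Lip}(g)\},\qquad \|G\|=\sup_u\|G_\cdot(u)\|_{\rm BL}.$$
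In this section, $\|G^l\|\le S$ and $\|G^l-G^{l-1}\|\le\delta_l$ for known $S\ge1$ and $\delta_l>0$.

**Expanding the likelihood.** Let $\varphi$ be the standard Gaussian density. Expanding $e^{x\cdot y}$ over multi-indices $\alpha\in\mathbb N_0^d$ gives
$$\varphi(x-y)=\sum_\alpha a_\alpha(y)\nu_\alpha(x),\qquad a_\alpha(y)=\frac{y^\alpha e^{-|y|^2/2}}{K_1(2S)^{|\alpha|_1}},\qquad \nu_\alpha(x)=K_1\varphi(x)\frac{(2Sx)^\alpha}{\alpha!}.$$
On the ball $|y|\le S$, the numerator of $a_\alpha$ and its first two derivatives are $O((1+|\alpha|_1)^2S^{|\alpha|_1})$. We can thus fix $K_1=K_1(d,S)$ so that every $a_\alpha$, its gradient and its Hessian have norm at most one there.

On this ball, $\underline\kappa(x)\le\varphi(x-y)\le\overline\kappa(x)$, where
$$\underline\kappa(x)=\varphi(x)e^{-S|x|_1-S^2/2},\qquad \overline\kappa(x)=\sum_\alpha|\nu_\alpha(x)|=K_1\varphi(x)e^{2S|x|_1}.$$
Put $H=\overline\kappa/\underline\kappa$ and $Z=\int\overline\kappa$. Define
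$$A_{l,\alpha}(\theta,u)=\frac{a_\alpha(G^l_\theta(u))-a_\alpha(G^{l-1}_\theta(u))}{2S\delta_l},\qquad \mu_{l,\alpha}(\theta)=\mathbb E_u[A_{l,\alpha}(\theta,u)].$$
Then
$$f^l(x\mid\theta)-f^{l-1}(x\mid\theta)=2S\delta_l\sum_\alpha\nu_\alpha(x)\mu_{l,\alpha}(\theta).\tag{3}$$

**Removing the negative terms.** We make each correction in (3) nonnegative by lending it part of the lower envelope $\underline\kappa$. Let
$$w_l=\frac12\Big(\frac{\delta_l\sqrt{C_l}}{\Gamma}+\frac1L\Big),\qquad \beta_l(x)=\frac{2S\delta_lH(x)}{w_l},\qquad b_{l,\alpha}(x)=\operatorname{sgn}(\nu_\alpha(x))\,\beta_l(x).$$
Let $k(x)$ be the largest $l\ge1$ with $\beta_l(x)>1/28$, or zero if there is none. Put $w(x)=\sum_{l>k(x)}w_l\le1$. Since $\sum_\alpha|\nu_\alpha|/H=\underline\kappa$, summing (3) gives
$$f^L(x\mid\theta)=\big[f^{k(x)}(x\mid\theta)-w(x)\underline\kappa(x)\big]+\sum_{l>k(x)}\sum_\alpha\frac{w_l|\nu_\alpha(x)|}{H(x)}\big[1+b_{l,\alpha}(x)\mu_{l,\alpha}(\theta)\big].\tag{4}$$
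Every bracket is nonnegative, so (4) can be sampled by rejection. Below, a *sign* is a random variable with values in $\{-1,1\}$.

**Algorithm 1.** Repeat the following round until $N$ pairs have been accepted. Return the first $N$ in the order in which they were proposed.

1. Draw $N$ independent proposals $(\theta_i,x_i)$ from $\pi\otimes(\overline\kappa/Z)$.
2. Independently label each proposal *direct* with probability $1/3$, or $(l,\alpha)$ with probability $\dfrac{2w_l|\nu_\alpha(x_i)|}{3H(x_i)\overline\kappa(x_i)}$ for each $l>k(x_i)$ and each $\alpha$. With the remaining probability, reject it.
3. For each direct proposal, draw a fresh seed $u$ and compute $y=G^{k(x_i)}_{\theta_i}(u)$. Accept with probability $[\varphi(x_i-y)-w(x_i)\underline\kappa(x_i)]/\overline\kappa(x_i)$.
4. For the proposals labelled $(l,\alpha)$, generate independent signs with means $b_{l,\alpha}(x_i)\mu_{l,\alpha}(\theta_i)$, using Lemma 3 of the appendix. Accept those with sign $+1$.

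**Computational cost.** The saving occurs in step 4. Consider $n$ signs with a common mean $b\mu$, where $b$ is small and $\mu$ is known only through bounded unbiased observations. Generating the signs separately takes about $nb$ observations. However, their joint log-density relative to fair signs is typically of size $b\sqrt n$. A block of $b^{-2}$ signs can therefore be accepted or rejected together after $O(1)$ observations. Lemma 3 extends this to a mean that varies with $\theta$.

## 4 Theory

Constants $K,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,d,S$ unless stated otherwise. Define
$$\rho_p(M)=\begin{cases}1,&p=1,\\ \sqrt{\log(M+1)},&p=2,\\ M^{1/2-1/p},&p\ge3.\end{cases}$$

**Theorem 1.** *Let $\pi$ be any prior on $\Theta$, and assume:*

- **(B1)** *The data follow the Gaussian observation model (1).*
- **(B2)** *$\|G^l\|\le S$ for $0\le l\le L$ and $\|G^l-G^{l-1}\|\le\delta_l$ for $1\le l\le L$, with $S\ge1$ and $\delta_l>0$ known.*

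*For every $N\ge1$ and $\varepsilon\in[0,1)$, there is an $\varepsilon$-sampler with expected cost at most*
$$K\Big[N(C_0+\Gamma^2)+\sqrt{LN}\sum_{l=1}^LC_l\,\delta_l\,\rho_p(M_l)\Big].\tag{5}$$
*Here $M_l=N$ if $\varepsilon=0$, and $M_l=\min\{N,\lceil L\delta_l\sqrt N/\varepsilon\rceil^p\}$ otherwise.*

The proof is in Appendix A.2. Assumption (B1) describes a simulator followed by a known measurement stage, with outputs expressed in units of the noise. Assumption (B2) must hold for every seed, which is more than a fourth-moment bound asks. On the other hand, it requires no regularity in the seed, so it allows simulators with discrete random choices.

For a fixed hierarchy, the second term of (5) is $o(N)$. Large exact training sets thus have the cost (2), with a constant that involves no network.

We next show that both terms are needed. Take $L=1$, $\delta_1=\delta\in(0,1]$ and the uniform prior. Let $Q_\varepsilon(N,\delta)$ be the infimum, over $\varepsilon$-samplers for the class (B1)–(B2), of the worst-case expected number of calls to $G^1$. Calls to $G^0$ are free.

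**Theorem 2.** *In this setting, for all $N\ge1$ and $\delta\in(0,1]$,*
$$Q_0(N,\delta)\asymp N\delta^2+\delta\sqrt N\,\rho_p(N).$$

The proof is in Appendix A.4. The case $N=1$ shows that producing pairs one at a time costs order $N\delta$, so batching is essential. The second term has the order of $N\delta\,\mathbb E[W_1(\pi_N,\pi)]$, where $\pi_N$ is the empirical measure of $N$ prior draws and $W_1$ is the Wasserstein distance.

Part of this transport cost disappears when a small error is allowed.

**Theorem 3.** *In the same setting, fix $\varepsilon\in(0,1/4]$. Whenever $N\delta^2\ge1$,*
$$Q_\varepsilon(N,\delta)\asymp N\delta^2+\min\big\{\delta N^{1-1/p},\,(N\delta^2)^{p/4}\big\},$$
*with constants that may also depend on $\varepsilon$.*

The proof is in Appendix A.5. Maximising over $N$ gives the worst-case price of one training pair:
$$\sup_{N\ge\delta^{-2}}\frac{Q_\varepsilon(N,\delta)}N\asymp\begin{cases}\delta^2,&p\le4,\\ \delta^{p/(p-2)},&p\ge5.\end{cases}$$
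For $p\ge5$, the worst case is $N\asymp\delta^{-2p/(p-2)}$. There the variance bound asks for order $N^{2/p}$ runs, whereas every sampler needs order $\sqrt N$.

The hard instances for this gap do not depend on the seed, and they satisfy $\|G^1-G^0\|_{W^{1,4}}\lesssim\delta$. The obstruction therefore also applies under the Sobolev assumption of Hikida et al.

## 5 Examples

### 5.1 A geometric hierarchy

Discretised models commonly have geometrically decreasing errors and geometrically increasing costs.

**Corollary 4.** *Assume (B1)–(B2) with the uniform prior, $\delta_l=2^{-l}$ and $C_l=2^{\gamma l}$. Fix $\gamma>0$ and $\varepsilon\in(0,1/4]$, and let $2^L\ge\sqrt N\ge2$. Up to constants and powers of $\log N$, the minimax expected cost of an $\varepsilon$-sampler is*
$$N^{\max\{1,\ \gamma/2,\ 1/2+\gamma(1/2-1/p)\}}.$$

The proof is in Appendix A.6. For comparison, making $N$ runs at a single level of accuracy $N^{-1/2}$ costs $N^{1+\gamma/2}$. When $p\le4$, near-linear cost is possible exactly when $\gamma\le2$, which is the usual MLMC threshold. When $p\ge5$, the threshold falls to $\gamma\le p/(p-2)$.

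### 5.2 Two models with no multilevel saving

**Proposition 5.** *Take $L=1$, the uniform prior and any $\delta\in(0,1]$.*

1. *Assume (B2), but remove the noise $\xi$ from (1). Every $\varepsilon$-sampler with $\varepsilon\le1/4$ makes at least $0.4N$ expected calls to $G^1$ on some instance.*
2. *Assume (B1), with $\mathbb U$ uniform on $[0,1)^5$. Replace (B2) by the conditions that $G^0=0$, $G^1$ is continuous, and $\|G^1\|_{W^{1,4}(\pi\times\mathbb U)}\le\delta$. Every exact sampler makes at least $N$ expected calls to $G^1$ on some instance.*

The proof is in Appendix A.7.

## 6 Conclusion

Under Gaussian observation noise and uniform Lipschitz bounds, the multilevel saving extends from the loss of one network to the law of the whole training set. For two levels and a uniform prior, we found the minimax cost of this extension up to constants.

There are three main limitations. First, our constants grow rapidly with $S$ and $d$, we charge only for simulator calls, and we report no experiments. The results therefore concern complexity and do not establish a practical speed-up. Second, the $N\delta^2$ lower bound and the transport bound for exact sampling use generators that are rough in the seed. Smooth dependence on a low-dimensional seed may allow further savings. Third, the optimal cost of approximate sampling under moment assumptions alone remains open.

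# Supplemental Material

Appendices A.1 and A.2 prove the upper bound, and Appendices A.3–A.5 prove the lower bounds. Appendices A.6 and A.7 treat the examples.

## A Proof of theoretical results

### A.1 Generating signs in batches

Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, and let $e_i$ be the coordinate vectors.

**Lemma 1.** *Let $b\in[-1/2,1/2]^n$ and $\omega\ge1$ be known. Let $\|\cdot\|_*$ be a known seminorm on $\mathbb R^n$ such that, for all $i$ and all index sets $I$,*
$$\|e_i\|_*\le|b_i|,\qquad \mathbb E\Big\|\sum_{i\in I}\sigma_ie_i\Big\|_*\le\omega\Big(\sum_{i\in I}b_i^2\Big)^{1/2}.$$
*Let $m\in\mathbb R^n$ be unknown. Suppose that a probe at any chosen $v$ returns a fresh random variable with mean $\langle m,v\rangle$ and modulus at most $\|v\|_*$. Then independent signs with means $m_1,\dots,m_n$ can be generated with at most $K(t+t^2)$ expected probes, where $t=\omega|b|$.*

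*Proof.* Suppose first that $t\le1$ or $n=1$. Then $W:=\mathbb E\|\sigma\|_*\le1$ and $V:=|b|^2\le1$.

Given independent copies of a variable $Y$ with $|Y|\le\lambda$, where $\lambda>0$, the *Poisson test* draws $J\sim\mathrm{Poisson}(2\lambda)$ and passes with probability $\prod_{j\le J}(1+Y_j/\lambda)/2$. By the Poisson generating function, its overall pass probability is $e^{\mathbb EY-\lambda}$. For $\lambda=0$, the test always passes.

Since $|m_i|\le|b_i|\le1/2$, every $s\in\{-1,1\}^n$ satisfies
$$\log\prod_i(1+m_is_i)=\langle m,s\rangle-\sum_i\sum_{k\ge2}\frac{(-m_is_i)^k}{k}.$$
One probe estimates the first term without bias, with bound $\|s\|_*$. A scaled product of $k$ probes at $e_i$ does the same for term $(i,k)$, with bound $|b_i|^k/k$. The latter bounds sum to a number $B\le V$ that does not depend on $s$.

Run an independent Poisson test for every term. The rates are summable, so only finitely many tests use any probes. All tests pass with probability
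$$e^{-\|s\|_*-B}\prod_i(1+m_is_i),$$
and the expected number of probes is at most $2\|s\|_*+4V$.

Now propose $s$ with probability $2^{-n}e^{\|s\|_*}/\mathbb Ee^{\|\sigma\|_*}$, and repeat until all tests pass. The accepted vector has law $\prod_i(1+m_is_i)/2$, as required. Each proposal succeeds with probability $e^{-B}/\mathbb Ee^{\|\sigma\|_*}$. The expected total number of probes is therefore at most
$$e^B\,\mathbb E\big[e^{\|\sigma\|_*}(2\|\sigma\|_*+4V)\big].\tag{6}$$

Changing $\sigma_i$ changes $\|\sigma\|_*$ by at most $2|b_i|$. The bounded differences inequality gives $\mathbb Ee^{z(\|\sigma\|_*-W)}\le e^{z^2V/2}$ for all real $z$. Hence $\mathbb Ee^{2\|\sigma\|_*}\le e^4$ and $\mathbb E\|\sigma\|_*^2\le W^2+V$. By Cauchy–Schwarz, (6) is $\lesssim W+\sqrt V\lesssim\min(t,1)$.

In general, make each index with $\omega^2b_i^2>1/2$ a group of its own. Group the other indices greedily, closing a group once its sum of $\omega^2b_i^2$ reaches $1/2$. The first case applies to every group. At most $2t^2$ groups are singletons or closed, and each costs $O(1)$. The possible leftover group costs $O(t)$. ∎

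For the next two lemmas, let $A(\theta,u)$ be real-valued with $\|A(\cdot,u)\|_{\rm BL}\le1$ for every $u$, and put $\mu(\theta)=\mathbb E_uA(\theta,u)$. A *reading* is one evaluation of $A$. Let $\theta_1,\dots,\theta_n$ be given points taking at most $M$ distinct values, and put $\Lambda=\log(M+1)$.

**Lemma 2.** *Let $b\in[-1/2,1/2]^n$.*

*(a) If $|Y|\le1$, independent signs with means $b_i\mathbb EY$ can be generated from $K(|b|+|b|^2)$ expected draws of $Y$.*

*(b) If $p=2$, independent signs with means $b_i\mu(\theta_i)$ can be generated from $K(|b|\sqrt\Lambda+|b|^2\Lambda)$ expected readings.*

*Proof.* For (a), apply Lemma 1 with $\|v\|_*=|\langle b,v\rangle|$, the probe $\langle b,v\rangle Y$, and $\omega=1$.

For (b), take $\|v\|_*=\sup_{\|g\|_{\rm BL}\le1}\sum_iv_ib_ig(\theta_i)$. By Lipschitz extension, the restrictions of these $g$ to the given points form the polytope $\{g:\ell_j(g)\le1\text{ for all }j\}$. Here the $\ell_j$ are the functionals $\pm g(\theta_i)$ and the difference quotients between ordered pairs of distinct points.

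Linear programming duality gives $\lambda_j\ge0$ with $\sum_j\lambda_j=\|v\|_*$ and $\sum_iv_ib_ig(\theta_i)=\sum_j\lambda_j\ell_j(g)$ for all $g$. To probe, choose $j$ with probability proportional to $\lambda_j$, draw $u$, and return $\|v\|_*\ell_j(A(\cdot,u))$. This takes at most two readings.

It remains to show that we may take $\omega=K\sqrt\Lambda$. We treat the full index set; the argument for a subset is identical. Extend $g$ evenly and 2-periodically in each coordinate, and let $\tilde g$ be its convolution with $\mathcal N(0,I_2/M)$. Then $\sup|g-\tilde g|\le\sqrt{2/M}$. Grouping equal points and applying Cauchy–Schwarz,
$$\mathbb E\sup_g\sum_i\sigma_ib_i(g-\tilde g)(\theta_i)\le\sqrt{2/M}\,\sum_\theta\mathbb E\Big|\sum_{i:\theta_i=\theta}\sigma_ib_i\Big|\le\sqrt2\,|b|.$$

Let $\chi_k$, $k\in\mathbb Z^2$, be the Fourier characters of period 2. Parseval's identity gives $\sum_k(1+|k|^2)|\hat g_k|^2\le K$, and the convolution multiplies $\hat g_k$ by at most $e^{-|k|^2/M}$. Also $\mathbb E|\sum_i\sigma_ib_i\chi_k(\theta_i)|^2=|b|^2$. Cauchy–Schwarz and Jensen's inequality now give
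$$\mathbb E\sup_g\sum_i\sigma_ib_i\tilde g(\theta_i)\lesssim|b|\Big(\sum_{k\in\mathbb Z^2}\frac{e^{-2|k|^2/M}}{1+|k|^2}\Big)^{1/2}\lesssim|b|\sqrt\Lambda.\qquad∎$$

**Lemma 3.** *If $|b_i|\le1/28$ for all $i$, independent signs with means $b_i\mu(\theta_i)$ can be generated from $K(|b|^2+|b|\rho_p(M))$ expected readings.*

*Proof.* Let $\theta^{(j)}$ be the lower corner of the dyadic cube of side $2^{-j}$ containing $\theta$. Fix an integer $J\ge0$. Suppressing $u$, write $A=\sum_{j=0}^{J+1}A_j$, where
$$A_0(\theta)=A(\theta^{(0)}),\qquad A_j(\theta)=A(\theta^{(j)})-A(\theta^{(j-1)})\quad(1\le j\le J),\qquad A_{J+1}(\theta)=A(\theta)-A(\theta^{(J)}).$$
Each $\tilde A_j:=2^{j-1}A_j$ is bounded by one and takes at most two readings to evaluate.

Choose probabilities $q_j$ proportional to $2^{-j/2}+2^{-(J+1-j)/2}$. The normalising sum is less than 7, so
$$q_j\ge\tfrac17\max\{2^{-j/2},\,2^{-(J+1-j)/2}\}.\tag{7}$$
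Assign each index $i$ independently to layer $j$ with probability $q_j$, and set $b_i'=2^{1-j}b_i/q_j$. By (7), $|b_i'|\le1/2$.

Given the assignments, we generate independent signs with means $b_i'\,\mathbb E_u\tilde A_j(\theta_i)$. Unconditionally, these signs are independent and have means $b_i\mu(\theta_i)$.

The expected sum of $(b_i')^2$ in layer $j$ is $V_j=4^{1-j}|b|^2/q_j$, and $\sum_jV_j\lesssim|b|^2$ by (7). Suppose that layer $j$ splits into at most $R$ classes, on each of which $\tilde A_j$ does not vary with $\theta$. By Lemma 2(a), Cauchy–Schwarz and Jensen's inequality, its expected cost is $\lesssim V_j+\sqrt{RV_j}$. For $j\le J$ we may take $R=2^{jp}$, and for $j=J+1$ we may take $R=M$.

*The case $p\ne2$.* Choose $J=\lceil p^{-1}\log_2M\rceil$. The total cost is
$$\lesssim|b|^2+|b|\sum_{j=0}^{J+1}2^{j(p/2-1)}q_j^{-1/2}.$$
For $p=1$, the first bound in (7) makes the sum $\lesssim\sum_j2^{-j/4}\lesssim1$. For $p\ge3$, we have $p/2-1>1/4$, so the second bound makes it $\lesssim2^{J(p/2-1)}\lesssim M^{1/2-1/p}$.

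*The case $p=2$.* Choose the least $J\ge0$ with $4^J\ge\Lambda$. Layers $j\le J$ cost $\lesssim|b|^2+|b|2^{J/4}\lesssim|b|^2+|b|\sqrt\Lambda$.

For the last layer, rescale each of the $4^J$ dyadic squares to the unit square. Then $\tilde A_{J+1}$ has bounded Lipschitz norm at most one on it, so Lemma 2(b) applies. Summing over squares gives a cost $\lesssim\Lambda V_{J+1}+\sqrt{4^J\Lambda V_{J+1}}$. Since $V_{J+1}\le7\cdot4^{-J}|b|^2$, this is again $\lesssim|b|^2+|b|\sqrt\Lambda$. ∎

### A.2 Proof of Theorem 1

We first check that Algorithm 1 is exact, then bound its cost, and finally modify it for $\varepsilon>0$.

**Exactness.** With $D=G^l-G^{l-1}$,
$$a_\alpha(G^l)-a_\alpha(G^{l-1})=\int_0^1\nabla a_\alpha(G^{l-1}+tD)\cdot D\,dt.$$
The first factor is bounded by one and is $S$-Lipschitz in $\theta$. The integral therefore has bounded Lipschitz norm at most $(1+S)\delta_l$, and so $\|A_{l,\alpha}(\cdot,u)\|_{\rm BL}\le1$. Moreover $|b_{l,\alpha}(x)|\le1/28$ for $l>k(x)$. Hence Lemma 3 applies in step 4.

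The label probabilities sum to $1/3+2w/(3H)\le1$, and the probability in step 3 lies in $[0,1]$. Given the proposals and labels, the acceptance decisions are independent, and each has a probability determined by its own proposal and label. The proposals, together with their decisions, are thus i.i.d.

By (4), an accepted proposal has sub-probability density $f^L(x\mid\theta)/(3Z)$ with respect to $\pi(d\theta)\,dx$. The output therefore has law $(P^L)^{\otimes N}$, and the expected number of rounds is at most $3Z+1$. By Wald's identity, it suffices to bound the expected cost of one round.

**Cost.** Since $H$ is a constant multiple of $e^{3S|x|_1}$, we have $\int H^2\overline\kappa<\infty$. Put $I_\alpha=\int H|\nu_\alpha|$. Then
$$\sum_\alpha2^{|\alpha|_1}I_\alpha=K_1\int H(x)\varphi(x)e^{4S|x|_1}dx<\infty,$$
and hence $\sum_\alpha(I_\alpha+\sqrt{I_\alpha})<\infty$.

If $k=k(x)\ge1$, then $1/28<\beta_k(x)\le4S\Gamma H(x)/\sqrt{C_k}$. Thus $C_{k(x)}\le C_0+(112S\Gamma H(x))^2$ for all $x$. The direct proposals therefore cost $\lesssim N(C_0+\Gamma^2)$ in expectation.

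For label $(l,\alpha)$, the vector $b$ passed to Lemma 3 satisfies
$$\mathbb E|b|^2\le N\int\frac{2w_l|\nu_\alpha|}{3ZH}\,\beta_l^2\lesssim\frac{N\delta_l^2}{w_l}I_\alpha.$$
There are at most $M_l=N$ distinct parameters, and a reading costs at most $2C_l$. Summing over labels bounds the expected cost of step 4 by
$$K\sum_lC_l\Big(\frac{N\delta_l^2}{w_l}+\delta_l\sqrt{\frac N{w_l}}\,\rho_p(M_l)\Big).$$
Use $w_l\ge\delta_l\sqrt{C_l}/(2\Gamma)$ in the first term and $w_l\ge1/(2L)$ in the second. This gives (5) for $\varepsilon=0$.

**Approximate sampling.** For $\varepsilon>0$, let $r_l=1/\lceil K_2L\delta_l\sqrt N/\varepsilon\rceil$, with $K_2$ chosen below. In step 4, round the argument of $\mu_{l,\alpha}$ down to the grid of mesh $r_l$. The output retains the unrounded parameter.

Accepted proposals now have a sub-probability density $\tilde f/(3Z)$, where
$$|\tilde f-f^L|\le2S\,\overline\kappa\sum_l\delta_lr_l\le\frac{2S\varepsilon}{K_2\sqrt N}\,\overline\kappa.$$
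Since $f^L\ge\underline\kappa$,
$$\eta^2:=\iint\big(\sqrt{\tilde f}-\sqrt{f^L}\big)^2d\pi\,dx\le\iint\frac{(\tilde f-f^L)^2}{f^L}\,d\pi\,dx\le\frac{4S^2\varepsilon^2}{K_2^2N}\int H\overline\kappa.$$

Choose $K_2$ so that $\eta\le\varepsilon/(2\sqrt N)$. Then $\tilde f$ has mass at least $1/4$, so the expected number of rounds remains bounded. After normalisation, $\sqrt{\tilde f}$ is within $2\eta$ of $\sqrt{f^L}$ in $L^2$. The square of this Hellinger distance is subadditive over products, and the distance dominates total variation. The error of the whole output is thus at most $2\eta\sqrt N\le\varepsilon$.

Finally, level $l$ now uses at most $\min(N,r_l^{-p})\lesssim M_l$ distinct parameters. The cost calculation above gives (5). ∎

### A.3 The variance lower bound

In all lower bounds we take $G^0=0$ and $G^1=g\,e_1$, and we write $x_i$ for the first coordinate of the $i$th observation. Let $n$ be the number of calls to $G^1$, let $T=\delta\sqrt N$, and let $\Phi$ be the standard normal distribution function.

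**Lemma 4.** *We have $Q_0\gtrsim T^2$ for all $T$. If $T\ge1$ and $\varepsilon\le1/4$, then $Q_\varepsilon\gtrsim T^2$.*

*Proof.* First take $g\equiv\delta$ and $g\equiv-\delta$. The two target laws are at total variation distance $2\Phi(T)-1$. Two runs with the same internal randomness agree until the first call to $G^1$. Hence
$$\mathbb En\ge2\Phi(T)-1-2\varepsilon.$$
Since $2\Phi(T)-1\ge0.68\min(T,1)$, this proves both claims for $T\le24$.

For $T>24$, partition the seeds into $m\ge T^2$ sets $U_a$ of equal probability. Put $g=\delta s_a$ on $U_a$. Compare two priors on instances, under which the $s_a$ are independent signs with mean $0$ or with mean $\tau=12/T$.

For genuine data, $N^{-1/2}\sum_ix_i$ has mean $0$ under the first prior and $12$ under the second. Under each, its variance is at most $1+\delta^2+T^2/m\le3$. By Chebyshev's inequality, thresholding it at $6$ errs with probability at most $1/12$. The sampler's two output laws are consequently at distance at least $1-2/12-2\varepsilon\ge1/3$.

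Each call reveals at most one new sign. By the chain rule and data processing, the Kullback–Leibler divergence of the first output law from the second is at most
$$-\tfrac12\log(1-\tau^2)\,\mathbb En\le\tau^2\,\mathbb En,$$
with the expectation taken under the first prior. Pinsker's inequality gives $\mathbb En\ge2/(9\tau^2)\gtrsim T^2$. ∎

### A.4 Proof of Theorem 2

The upper bound is Theorem 1 with $C_0=0$ and $C_1=1$.

For the lower bound, run an exact sampler on $G^1=0$. Its output $\mathcal D=((\theta_i,x_i))_{i\le N}$ consists of independent uniform parameters and independent standard Gaussians.

Fix $g:\Theta\to\mathbb R$ with $\|g\|_{\rm BL}\le\delta$, and partition the seeds into $m$ sets $U_a$ of probability $1/m$. The instance $g(\theta)\mathbf 1_{U_a}(u)$ satisfies (B2). Relative to the zero instance, one pair from it has density $1+r_g/m$, where
$$r_g(\theta,x)=e^{g(\theta)x-g(\theta)^2/2}-1.$$

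Let $E_a$ be the event that the run on the zero instance never calls $G^1$ with a seed in $U_a$. On $E_a$, the run on the perturbed instance with the same internal randomness is identical. Exactness on both instances gives, for every measurable set $B$,
$$\mathbb P(E_a,\ \mathcal D\in B)\le\mathbb E\Big[\mathbf 1_B(\mathcal D)\prod_i\big(1+r_g(\theta_i,x_i)/m\big)\Big].$$
Thus $\mathbb P(E_a\mid\mathcal D)$ is almost surely at most this product. Since $n\ge\sum_a\mathbf 1_{E_a^c}$,
$$\mathbb E[n\mid\mathcal D]\ge m\Big(1-\prod_i\big(1+r_g(\theta_i,x_i)/m\big)\Big).$$
Letting $m\to\infty$ yields
$$\mathbb E[n\mid\mathcal D]\ge-\sum_ir_g(\theta_i,x_i)\quad\text{almost surely}.\tag{8}$$

This holds simultaneously for a countable dense set of $g$, so we may optimise $g$ after seeing $\mathcal D$. Taylor's theorem gives $r_g(\theta,x)\le g(\theta)x+\delta^2(1+|x|)^2e^{1+|x|}$. Therefore
$$\mathbb En\ge\delta\,\mathbb E\sup_{\|g\|_{\rm BL}\le1}\sum_ix_ig(\theta_i)-KT^2.$$

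By Jensen's inequality, replacing the Gaussians by fair signs loses only a constant factor. Symmetrisation and Kantorovich duality then bound the expected supremum below by $cN\,\mathbb EW_1(\pi_N,\pi)$, because $\Theta$ has diameter one.

For the uniform distribution on the cube, it is classical that
$$\mathbb EW_1(\pi_N,\pi)\gtrsim\rho_p(N)/\sqrt N.$$
For $p=1$ this follows by testing with $g(\theta)=\theta$. For $p=2$ it is the theorem of Ajtai et al. (1984), and for $p\ge3$ it is due to Dudley (1969).

We conclude that $Q_0+KT^2\gtrsim T\rho_p(N)$. Together with Lemma 4, this gives $Q_0\gtrsim T^2+T\rho_p(N)$. ∎

### A.5 Proof of Theorem 3

Put $\lambda=\min(N^{1/p},T)\ge1$. For $p\ge3$, the minimum in the theorem equals $T\lambda^{p/2-1}$.

For fixed $\varepsilon$, Theorem 1 gives $Q_\varepsilon\lesssim T^2+T\rho_p(\lambda^p)$. This is the required upper bound for $p\ge3$, and it is $O(T^2)$ for $p\le2$.

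By Lemma 4, it remains to prove $Q_\varepsilon\gtrsim T\lambda^{p/2-1}$ for $p\ge5$. We will show that genuine data correlate with many hidden signs, while a sampler can correlate only with those it has read.

Let $k_0$ be a large integer depending only on $p$, and put $k=\lfloor\lambda/k_0\rfloor$. If $k<k_0$, then $\lambda\lesssim1$ and Lemma 4 suffices. Assume therefore that $k\ge k_0$.

**The instances.** Divide $\Theta$ into $k^p$ equal cubes $B_j$, and let $h_j(\theta)=\operatorname{dist}(\theta,\mathbb R^p\setminus B_j)$. For independent fair signs $s_j$, set
$$g(\theta)=\delta\sum_js_jh_j(\theta).\tag{9}$$
Then $\|g\|_{\rm BL}\le\delta$. For any dataset, define
$$Y_j=\sum_ih_j(\theta_i)x_i,\qquad R=\sum_js_j\operatorname{sgn}(Y_j).$$
Put $\Delta=\min(k^p,Tk^{p/2-1})$. Since $k_0\le k\le T/k_0$,
$$\Delta\ge k_0\,k^{p/2}.\tag{10}$$

**Genuine data.** Condition on the signs and parameters, and put $v_j=\sum_ih_j(\theta_i)^2$. The variables $s_jY_j$ are independent with laws $\mathcal N(\delta v_j,v_j)$. The $j$th term of $R$ thus has mean
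$$2\Phi(\delta\sqrt{v_j})-1\ge\tfrac12\min(1,\delta\sqrt{v_j}),$$
and $R$ has variance at most $k^p$.

On the cube concentric with $B_j$ and of half its side, $h_j\ge1/(4k)$. The number of parameters in this smaller cube is binomial with mean $N/(2k)^p\ge(k_0/2)^p$. For large $k_0$, Chebyshev's inequality shows that it is at least half its mean with probability at least $0.99$. By Markov's inequality, with probability at least $0.98$ this holds for at least half of the cubes.

For each such cube, $\delta\sqrt{v_j}\gtrsim Tk^{-1-p/2}$. The conditional mean of $R$ is then at least $c_1\Delta$, where $c_1>0$ depends only on $p$. By (10) and Chebyshev's inequality, for large $k_0$,
$$\mathbb P(R\ge c_1\Delta/2)\ge0.95.$$

**The sampler.** Since $\varepsilon\le1/4$, the sampler's output satisfies $R\ge c_1\Delta/2$ with probability at least $0.7$.

Condition on its entire run, which fixes every $Y_j$. The signs of cubes in which it made no call to $G^1$ remain independent and fair. Their contribution $R'$ to $R$ therefore satisfies $\mathbb E[(R')^2]\le k^p$, and $R\le n+R'$. By (10), $\mathbb P(R'\ge c_1\Delta/4)\le0.2$ for large $k_0$.

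It follows that $\mathbb P(n\ge c_1\Delta/4)\ge1/2$, so $Q_\varepsilon\gtrsim\Delta$. Finally, $k\asymp\lambda$, and $\lambda^{1+p/2}\ge T$ because $1\le T\le\sqrt N$. Hence $\Delta\gtrsim T\lambda^{p/2-1}$. ∎

### A.6 Proof of Corollary 4

Any two-level instance embeds in the hierarchy by using its cheap generator below level $l$ and its expensive generator from level $l$ onwards. The minimax cost is therefore at least $C_lQ_\varepsilon(N,\delta_l)$ for each $l$.

Apply Theorem 3 at levels with $2\le2^l\le\sqrt N$. The choices $l=1$ and $2^l\asymp\sqrt N$ give the exponents $1$ and $\gamma/2$. For $p\ge3$, the choice $2^l\asymp N^{1/2-1/p}$ gives the third exponent. For $p\le2$, that exponent is smaller than one.

For the upper bound, truncate at $L'=\min\{L,\lceil\log_2(\sqrt N/\varepsilon)\rceil\}$. Then $\sup|G^L-G^{L'}|\le\varepsilon/\sqrt N$. Conditioning on parameters and seeds, Pinsker's inequality shows that truncation changes the law of the training set by at most $\varepsilon/2$.

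Apply Theorem 1 with tolerance $\varepsilon/2$, and ignore powers of $\log N$. The first term of (5) is at most of order $\max(N,N^{\gamma/2})$. Put $T_l=\delta_l\sqrt N\gtrsim1$. For $p\le2$, level $l$ contributes $C_lT_l\lesssim C_lT_l^2$ to the second term, which is covered by the first. For $p\ge3$, it contributes
$$\delta_l^{-\gamma}\,T_l\min(N^{1/p},T_l)^{p/2-1}.$$
This is a power of $T_l$ on each side of $N^{1/p}$. It is thus bounded by its values at $T_l\asymp1$, $N^{1/p}$ and $\sqrt N$. These have orders $N^{\gamma/2}$, $N^{1/2+\gamma(1/2-1/p)}$ and $N^{1-1/p}$. ∎

### A.7 Proof of Proposition 5

**Part 1.** Use the instances (9), with $k$ so large that genuine parameters lie in the interiors of distinct cubes with probability at least $0.95$. Without noise, each $x_i$ then has the sign of its cube. The sampler's output has both properties with probability at least $0.7$.

Given a run with $n<N$, this has probability at most $1/2$, because at least one of the $N$ signs is unread. Hence $0.7\le\mathbb P(n\ge N)+\frac12\mathbb P(n<N)$, which gives $\mathbb P(n\ge N)\ge0.4$.

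**Part 2.** Divide $[0,1)^5$ into $m=j^5$ equal cubes $U_a$ with lower corners $u_a$. Let $\psi$ be the distance to the complement of the unit cube.

For any fixed polynomial $g$, the instance $g(\theta)\psi(j(u-u_a))$ is continuous and vanishes for seeds outside $U_a$. The fourth power of its $W^{1,4}$ norm is $O(j^4\cdot j^{-5})$, so it belongs to the class for all large $j$. The proof of (8) therefore applies, with
$$r_g(\theta,x)=\int_{[0,1)^5}\Big(e^{g(\theta)\psi(v)x-g(\theta)^2\psi(v)^2/2}-1\Big)dv.$$

Inequality (8) holds simultaneously for all polynomials with rational coefficients. The $\theta_i$ are almost surely distinct, so we can choose such polynomials with $g(\theta_i)x_i\le0$ and $|g(\theta_i)|\to\infty$ for every $i$. Since $\psi>0$ almost everywhere on the cube, dominated convergence gives $r_g(\theta_i,x_i)\to-1$. Hence $\mathbb E[n\mid\mathcal D]\ge N$ on the zero instance. ∎
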